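# The canonical baseline of mixtures with modified proportional hazard rate model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many lifetime distributions, continuous and strictly increasing on $(0,\infty)$, and ask how they can be written as mixtures, over the tilt parameter, of modified proportional hazard rate distributions with one unknown baseline. With arbitrary mixing laws, this is possible exactly when their P–P plots are real analytic with positive derivative. In that case there is a canonical baseline, unique up to a tilt, from which all representations are obtained. Subject to finiteness of the relevant means, it minimizes in every population at once the tilt in the Lorenz order and the centred log-tilt in the convex order. For finite mixtures it also minimizes the numbers of components, and an algebraic criterion decides identifiability. Two different mixtures related by one T-transform are always identifiable. For two different mixtures related by chain majorization, the first having $n\ge2$ distinct tilts, identifiability holds without exception if and only if $n$ is prime.

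## 1 Introduction

Mixtures are the standard model for a population whose units come from several sources. A flexible choice of components is the modified proportional hazard rate (MPHR) model of Balakrishnan et al. (2018),
$$\bar F(x;\alpha,\lambda)=\frac{\alpha\bar F^\lambda(x)}{1-\bar\alpha\bar F^\lambda(x)},\qquad \alpha,\lambda>0,\quad \bar\alpha=1-\alpha,$$
where $\alpha$ is the tilt parameter of Marshall and Olkin (1997).

Hazra and Finkelstein (2018) compared finite mixtures from semiparametric families by chain majorization. Panja et al. (2022) compared mixtures with proportional odds components. Guo and Yan (2024) studied stochastic orders between MPHR mixtures, mainly between
$$\bar F_{V_n(p,\alpha)}=\sum_{i=1}^np_i\frac{\alpha_i\bar G}{1-\bar\alpha_i\bar G},\qquad \bar F_{W_n(q,\beta)}=\sum_{i=1}^nq_i\frac{\beta_i\bar G}{1-\bar\beta_i\bar G},\qquad \bar G=\bar F^\lambda. \tag{1}$$
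Since $F$ and $\lambda$ enter only through $G$, we call $G$ the baseline.

Such comparisons assume a shared, unspecified baseline and place conditions on the parameter matrices. Neither is observed. A single population says nothing about its own heterogeneity, since it can serve as its own baseline. We therefore ask: **what do two or more populations reveal about their common baseline and their mixing laws?**

For a known baseline, the mixing law is identifiable, as for other scale mixtures (Teicher, 1961). Elbers and Ridder (1982), Heckman and Singer (1984) and Ridder (1990) treated unknown baselines in duration models where the mixing laws of the groups are rescalings of one law. Liu (2026) showed that heterogeneity cannot be detected when the components are unrestricted. Here the components are MPHR, while the baseline and each mixing law are arbitrary. To our knowledge this problem has not been treated.

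We determine when a common baseline exists and describe all of them. The data single out one baseline, which is least heterogeneous for all populations simultaneously. This gives sharp lower bounds on heterogeneity that require no knowledge of the baseline. We then decide identifiability for finite mixtures, including the pairs (1) studied by Guo and Yan. None of their ordering theorems is used.

Section 2 collects definitions and lemmas. Section 3 constructs the canonical baseline, and Section 4 proves its extremal properties. Section 5 treats finite mixtures and chain majorization. Section 6 concludes.

## 2 Preliminaries

Let $\mathcal D$ be the set of continuous distribution functions $F$ with $F(0)=0$ that are strictly increasing on $(0,\infty)$. The odds $O_F=F/\bar F$ form an increasing bijection of $(0,\infty)$. The component with tilt $\alpha$ in (1) has survival function $\alpha/(\alpha+O_G)$.

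**Definition 1.** A *representation* of $F_1,\dots,F_k\in\mathcal D$ consists of $G\in\mathcal D$ and probability measures $\mu_1,\dots,\mu_k$ on $(0,\infty)$ such that
$$\bar F_j(x)=\int\frac{\alpha}{\alpha+O_G(x)}\,\mu_j(d\alpha),\qquad x>0,\quad j=1,\dots,k. \tag{2}$$
We write $A_j$ for a random tilt with law $\mu_j$.

(i) A *rescaling* replaces $O_G,A_1,\dots,A_k$ by $cO_G,cA_1,\dots,cA_k$ for some $c>0$. It tilts the baseline and leaves each $F_j$ unchanged.

(ii) The representation is *finite*, of sizes $n_1,\dots,n_k$, if $\mu_j$ is supported on exactly $n_j<\infty$ points.

(iii) A finite representation is *identifiable* if every finite representation of the same distributions with sizes at most $n_1,\dots,n_k$ is a rescaling of it.

**Definition 2.** For integrable random variables, $X\le_{\rm cx}Y$ means that $E\Psi(X)\le E\Psi(Y)$ for all convex $\Psi$; Lipschitz convex functions suffice. For positive ones, $X\le_{\rm Lorenz}Y$ means $X/EX\le_{\rm cx}Y/EY$. See Shaked and Shanthikumar (2007).

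**Definition 3.** Let $(p,\alpha)$ be the $2\times n$ matrix with rows $p$ and $\alpha$. A *T-transform* replaces two columns $P,P'$ by $P+\theta(P'-P)$ and $P'+\theta(P-P')$, where $0\le\theta\le1$. *Chain majorization*, $(p,\alpha)\gg(q,\beta)$, means that finitely many T-transforms turn $(p,\alpha)$ into $(q,\beta)$. The set $\mathcal K_n$ consists of the positive matrices with $(p_i-p_j)(\alpha_i-\alpha_j)\le0$ for all $i,j$.

Let $\mathbb H$ be the upper half-plane, $\mathbb D$ the unit disc and $\Omega=\mathbb C\setminus(-\infty,0]$. Let $\mathcal C$ be the class of holomorphic functions $f$ on $\Omega$ that satisfy $f(\mathbb H)\subset\mathbb H$ and restrict to increasing bijections of $(0,\infty)$. By reflection $f(\Omega)\subset\Omega$, so $\mathcal C$ is closed under composition.

**Lemma 1.** (i) *The formula*
$$\frac1{1+f_\mu(t)}=\int\frac{\alpha}{\alpha+t}\,\mu(d\alpha)$$
*defines a bijection $\mu\mapsto f_\mu$ from the probability measures on $(0,\infty)$ onto $\mathcal C$.*

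(ii) *Every $f\in\mathcal C$ has the form $f(t)=bt+\int_{(0,\infty)}\frac{t}{t+s}\,\sigma(ds)$ with $b\ge0$ and $\sigma\ge0$. Hence, on $(0,\infty)$, $f'>0$ and $f(t)/t$ is nonincreasing.*

(iii) *$f_\mu$ is rational of degree $n$ if and only if $\mu$ is supported on exactly $n$ points. In that case $b>0$ and $\sigma$ is supported on $n-1$ points.*

*Proof.* We use Theorems 6.2 and 7.3 of Schilling et al. (2012). By the first, a nonnegative function on $(0,\infty)$ with a finite limit at $0$ extends holomorphically to $\Omega$ with $\operatorname{Im}z\operatorname{Im}f(z)\ge0$ exactly when it is a nonnegative constant plus a function of the form in (ii). By the second, a nonzero function is of this kind exactly when its reciprocal has the form $a'/t+b'+\int_{(0,\infty)}(\alpha+t)^{-1}\sigma'(d\alpha)$ with $a',b',\sigma'\ge0$.

Apply the second statement to $1+f$. The conditions $f(0+)=0$ and $f(\infty)=\infty$ say that $a'=b'=0$ and that $\mu(d\alpha)=\alpha^{-1}\sigma'(d\alpha)$ has mass one. Uniqueness of $\mu$ and part (iii) follow from Stieltjes inversion. ∎

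With $f_j=f_{\mu_j}$, equation (2) becomes
$$O_{F_j}=f_j\circ O_G,\qquad f_j\in\mathcal C. \tag{3}$$

The next lemma is the classical analytic configuration of Weierstrass and Weyl. We include a proof for $k$ functions.

**Lemma 2.** *There are a Hausdorff one-dimensional complex manifold $\mathcal X$, possibly with many components, and a holomorphic map $\Phi:\mathcal X\to\Omega^k$ with the following property. Every nonconstant holomorphic map $h$ from a plane domain to $\Omega^k$ has exactly one holomorphic lift $\hat h$ with $\Phi\circ\hat h=h$.*

*Proof.* Call an injective holomorphic germ $\phi:(\mathbb C,0)\to\Omega^k$ a *branch*. Two branches are equivalent if they differ by a conformal change of parameter fixing $0$.

(a) *Near any point $z_0$, a nonconstant $h$ equals $\phi\circ r$, with $\phi$ a branch and $r(z_0)=0$.* Choose a coordinate $z$ centred at $z_0$ in which one component of $h$ is $c+z^m$. Let $e$ be the greatest common divisor of the positive exponents occurring in the components of $h$, and write $h(z)=\phi(z^e)$. If $\phi(s)=\phi(s')$, then $s'=\zeta s$ with $\zeta^{m/e}=1$. For $\zeta\ne1$, the function $\phi(\zeta s)-\phi(s)$ is not identically zero, so it has no small nonzero root. Thus $\phi$ is a branch.

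(b) *Branches with $\phi(s_i)=\chi(u_i)$ for nonzero $s_i,u_i\to0$ are equivalent.* A nonconstant component of $\phi$ is also nonconstant for $\chi$. Reparametrize so that these components are $c+s^m$ and $c+u^l$. Write $s_i=v_i^l$. Along a subsequence $u_i=\zeta v_i^m$, with a fixed $\zeta$ satisfying $\zeta^l=1$. Hence $\phi(v^l)=\chi(\zeta v^m)$ identically. Counting preimages gives $l=m$, so $\phi(s)=\chi(\zeta s)$.

Let $\mathcal X$ be the set of equivalence classes, with $\Phi[\phi]=\phi(0)$ and charts $s\mapsto[\phi(s+\cdot)]$. By the definition of equivalence, overlaps of charts are open and transition maps are conformal. By (b), $\mathcal X$ is Hausdorff.

Put $\hat h(z_0)=[\phi]$, with $\phi$ from (a). This is well defined by (b). In the chart of $\phi$ the map $\hat h$ is $r$, so it is holomorphic. Any holomorphic lift, read in a chart, gives a factorization as in (a), and therefore equals $\hat h$. ∎

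**Lemma 3.** *Let $D\ne\mathbb C$ be a simply connected domain, symmetric about $\mathbb R$ and meeting it in an interval $I$. Let $H_1,\dots,H_k$ be holomorphic on $D$, each mapping $I$ onto $(0,\infty)$ with positive derivative. Let $U$ be the component containing $I$ of*
$$I\cup\{z\in D:\operatorname{Im}z\operatorname{Im}H_j(z)>0\text{ for all }j\}.$$
*Then there is a conformal bijection $\rho:\Omega\to U$ that maps $(0,\infty)$ increasingly onto $I$ and $\mathbb H$ onto $U\cap\mathbb H$. In particular, $H_j\circ\rho\in\mathcal C$ for all $j$.*

*Proof.* The quotient $\operatorname{Im}H_j(z)/\operatorname{Im}z$ extends continuously to $I$ with value $H_j'>0$. So $U$ is open and symmetric.

Let $B\subset D$ be the interior of a Jordan curve in $U$. On the boundary of $B\cap\mathbb H$ we have $\operatorname{Im}H_j\ge0$. By the minimum principle and the open mapping theorem, $\operatorname{Im}H_j>0$ on $B\cap\mathbb H$. The same argument, with signs reversed, applies below the axis. Hence $B\subset U$, and $U$ is simply connected.

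Take a Riemann map $\rho$ with $\rho(1)\in I$ and $\rho'(1)>0$. By uniqueness it commutes with conjugation, which gives the stated properties. ∎

## 3 Common baselines of the mixtures

### 3.1 Existence of a common baseline

Theorem 1 says exactly what the assumption of a common baseline imposes on the observable distributions.

**Theorem 1.** *Distributions $F_1,\dots,F_k\in\mathcal D$ have a representation if and only if each P–P plot $F_j\circ F_1^{-1}$ is real analytic with positive derivative on $(0,1)$.*

*Proof.* The condition is equivalent to the same condition for $\psi_j=O_{F_j}\circ O_{F_1}^{-1}$ on $(0,\infty)$. It is necessary because (3) gives $\psi_j=f_j\circ f_1^{-1}$.

Conversely, for each $t>0$ choose a disc with centre $t$ and radius less than $t$ on which every $\psi_j$ extends holomorphically. Two overlapping discs have a connected intersection containing a real interval, so the extensions agree. The union $D$ of the discs retracts vertically onto $(0,\infty)$ and is thus simply connected.

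Lemma 3 gives $\rho$ with $f_j:=\psi_j\circ\rho\in\mathcal C$. Then (3) holds with $O_G=\rho^{-1}\circ O_{F_1}$. ∎

**Example 1.** Any finite collection of Weibull, gamma and lognormal distributions has a representation. So does any finite collection of finite MPHR mixtures over one $F\in\mathcal D$ in which proportions, tilts and rates all vary, since each is an analytic function of $F$ with positive derivative. An exponential distribution and a piecewise exponential one whose hazard jumps have none.

### 3.2 The canonical baseline

The baseline just constructed depends on the choice of discs. The main theorem shows that one baseline generates all others.

**Theorem 2.** *Suppose $F_1,\dots,F_k\in\mathcal D$ have a representation. Then there is a representation $(G_*;\mu_1^*,\dots,\mu_k^*)$, with $g_j=f_{\mu_j^*}$, such that the representations of $F_1,\dots,F_k$ are exactly those given by*
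$$O_{G_*}=R\circ O_G,\qquad f_j=g_j\circ R\quad(j=1,\dots,k),\qquad R\in\mathcal C. \tag{4}$$
*It is unique up to rescaling.*

We call this representation *canonical*. Thus $G$ is a common baseline for all the $F_j$ if and only if the single distribution $G_*$ is a tilt mixture over $G$.

*Proof.* Rescale every representation so that $O_G(1)=1$, and regard it as a map $f=(f_1,\dots,f_k):\Omega\to\Omega^k$. Fix one of them, $f^0$.

*Step 1: a common factor.* For any $f$, the function $r=(f_1^0)^{-1}\circ f_1$ is real analytic, fixes $1$ and satisfies $f=f^0\circ r$. This identity extends to a complex neighbourhood of $1$. By uniqueness in Lemma 2, $\hat f(1)=\hat f^0(1)=:\xi$.

Let $Y$ be the component of $\mathcal X$ containing $\xi$. It carries the nonconstant holomorphic function $\Phi_1$ with values in $\Omega$, which is conformally a disc. By uniformization and Liouville's theorem, there is a covering $\pi:\mathbb D\to Y$ with $\pi(0)=\xi$. Put $H=\Phi\circ\pi$. Since $\Omega$ is simply connected, every representation factors as
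$$f=H\circ\omega_f,\qquad \omega_f:\Omega\to\mathbb D,\quad \omega_f(1)=0.$$
As $f_1'(1)>0$, we have $H_1'(0)\ne0$. Rotate $\mathbb D$ so that $H_1'(0)>0$. Then $\omega_f'(1)>0$ for all $f$.

*Step 2: symmetry.* Write $h^\#(z)=\overline{h(\bar z)}$. Near $0$ we have $H=f^0\circ v$, where $v$ is the local inverse of $\omega_{f^0}$. Hence $H^\#=f^0\circ v^\#$ near $0$, and the lift of $H^\#$ sends $0$ to $\xi$.

It follows that $H^\#=H\circ\kappa$ for a holomorphic $\kappa:\mathbb D\to\mathbb D$ with $\kappa(0)=0$. Differentiating the first component gives $\kappa'(0)=1$. By the Schwarz lemma $\kappa$ is the identity, so $H^\#=H$.

*Step 3: the real axis.* Since $H_1$ is symmetric and injective near $0$, the function $\omega_f$ is real at real points near $1$, and hence on all of $(0,\infty)$. Its derivative there cannot vanish, because $f_1'>0$. So it is increasing.

The function $f_1$ tends to $0$ and $\infty$ at the ends of $(0,\infty)$, whereas $H_1$ is finite and nonzero on $\mathbb D$. Therefore $\omega_f$ maps $(0,\infty)$ onto $(-1,1)$. Consequently each $H_j$ maps $(-1,1)$ onto $(0,\infty)$ with positive derivative.

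Also, $\omega_f(\mathbb H)$ avoids $(-1,1)$, because $f_1$ takes no real value on $\mathbb H$. Since $\omega_f'(1)>0$, we get $\omega_f(\mathbb H)\subset\mathbb H$.

*Step 4: returning to $\mathcal C$.* Apply Lemma 3 to $H$ on $\mathbb D$, and put $g_j=H_j\circ\rho\in\mathcal C$. These functions do not depend on $f$.

By Step 3, the connected set $\omega_f(\Omega)$ contains $(-1,1)$, and its nonreal points satisfy $\operatorname{Im}z\operatorname{Im}H_j(z)>0$ for all $j$. So it lies in $U$. Hence $R=\rho^{-1}\circ\omega_f$ belongs to $\mathcal C$, and $f_j=g_j\circ R$.

Define $O_{G_*}=g_1^{-1}\circ O_{F_1}$. Then $O_{G_*}=R\circ O_G$, and so $g_j\circ O_{G_*}=O_{F_j}$ for all $j$. This proves (4) for normalized representations, and a rescaling can be absorbed into $R$. Conversely, every $R\in\mathcal C$ gives a representation, because $\mathcal C$ is closed under composition.

*Step 5: uniqueness.* Two canonical baselines are linked by some $R$ such that both $R$ and its inverse on $(0,\infty)$ belong to $\mathcal C$. By Lemma 1(ii), $R(t)/t$ is both nonincreasing and nondecreasing. So $R$ is linear. ∎

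In the next example the canonical baseline is neither of the observed distributions.

**Example 2.** Let $F_1=2F-F^2$ and $F_2=F^2$ be the lifetime distributions of the series and parallel systems of two independent components with law $F\in\mathcal D$. We claim that
$$G_*=\sin^2(\pi F/2).$$

For $u\in\mathbb H$, both $2u-u^2$ and $u^2$ lie in $\mathbb H$ exactly when $0<\operatorname{Re}u<1$. The function $\tan^2(\pi u/2)$ maps this strip conformally onto $\Omega$, preserving the sign of the imaginary part. Since $v\mapsto v/(1-v)$ preserves $\mathbb H$, the distribution $G_*$ is a common baseline.

For any representation, put $v_j=f_j/(1+f_j)$ and $u=(v_1+v_2)/2$. Then $u(\mathbb H)\subset\mathbb H$, and the identity theorem gives $v_1=2u-u^2$ and $v_2=u^2$ on $\Omega$. So $u$ takes values in the strip, and (4) holds with $R=\tan^2(\pi u/2)$. This proves the claim.

Stieltjes inversion of $(1-\frac2\pi\arctan\sqrt t)^2$ shows that $A_1^*$ has density
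$$\frac{4\operatorname{artanh}\sqrt\alpha}{\pi^2\alpha},\qquad 0<\alpha<1. \tag{5}$$
The substitution $t\mapsto1/t$ shows that $A_2^*$ has the law of $1/A_1^*$.

**Remark 1.** Composition in $\mathcal C$ corresponds to multiplicative monotone convolution of the laws of the reciprocal tilts (Bercovici, 2005; Franz, 2006). Eremenko and Rubel (1996) proved that families of nonconstant entire functions have a greatest common right factor. Stephenson (1982) studied pairs of self-maps of the disc through their Riemann surfaces. Step 1 belongs to this circle of ideas. Steps 2–4 keep both factors in $\mathcal C$, which is what produces mixing distributions.

## 4 Lorenz order and convex order of the tilt parameters

Take any representation, with $R$ as in (4). For $a>0$, let $K_a$ be the probability measure with $f_{K_a}=R/a$, that is,
$$\int\frac{\alpha}{\alpha+t}\,K_a(d\alpha)=\frac a{a+R(t)}. \tag{6}$$
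The right side is continuous in $a$, so $a\mapsto K_a$ is weakly continuous. Integrating (6) and using Lemma 1(i) gives
$$\mu_j=\int K_a\,\mu_j^*(da). \tag{7}$$
Thus every representation arises by randomizing the canonical tilts, with the same kernel in all populations. Theorem 3 shows that this can only add heterogeneity.

**Theorem 3.** *Let $A_j$ and $A_j^*$ be the tilts of population $j$ in an arbitrary and in the canonical representation.*

(i) *If $EA_j<\infty$, then $EA_j^*<\infty$ and $A_j^*\le_{\rm Lorenz}A_j$.*

(ii) *If $E|\log A_j|<\infty$, then $E|\log A_j^*|<\infty$ and*
$$\log A_j^*-E\log A_j^*\ \le_{\rm cx}\ \log A_j-E\log A_j.$$

*In either part, the two normalized laws coincide only if the whole representation is a rescaling of the canonical one.*

*Proof.* Drop the index $j$. By (7), we may assume that $A$ has conditional law $K_a$ given $A^*=a$.

(i) Multiply (6) by $t$ and let $t\to\infty$. Monotone convergence gives
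$$E[A\mid A^*]=cA^*,\qquad c=\lim_{t\to\infty}t/R(t)\in(0,\infty].$$
If $EA<\infty$, then $c$ and $EA^*$ are finite, and Jensen's inequality gives the result.

(ii) Let $Z$ be independent of $(A^*,A)$, with $P(Z>t)=1/(1+t)$. Then $\log Z$ is standard logistic and has mean zero. By (6), given $A^*=a$, the variable $AZ$ has the law of $R^{-1}(aZ)$.

Put $Y=\log A^*$ and $\chi(y)=\log R^{-1}(e^y)-y$. Then
$$E[\log A\mid Y]=Y+\gamma(Y),\qquad \gamma(y)=E\chi(y+\log Z),$$
where $\gamma$ is finite on a set of full measure for $Y$. By Lemma 1(ii), $\chi$ is nondecreasing, and so is $\gamma$ on that set. For a point $y_0$ of the set,
$$|Y-y_0|\le|Y+\gamma(Y)-y_0-\gamma(y_0)|.$$
Hence $Y$ and $\gamma(Y)$ are integrable. Let $\tilde Y$ and $\tilde\gamma$ be their centred versions.

For convex Lipschitz $\Psi$, Jensen's inequality and convexity give
$$E\Psi(\log A-E\log A)\ge E\Psi(\tilde Y+\tilde\gamma)\ge E\Psi(\tilde Y)+E[\Psi'_+(\tilde Y)\tilde\gamma].$$
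The last term is the covariance of two nondecreasing functions of $Y$, so it is nonnegative.

Finally, if the normalized laws coincide, then $A$ has the law of $cA^*$ for some $c>0$. Thus $g_j(R(t))=g_j(t/c)$, and $R$ is linear. ∎

**Example 3.** For the density (5), termwise integration gives $E(-\log A_1^*)=14\zeta(3)/\pi^2$ and $E(\log A_1^*)^2=2\pi^2/3$. Therefore, in any representation of the two systems of Example 2, a square-integrable log-tilt satisfies
$$\operatorname{Var}(\log A_j)\ge\frac{2\pi^2}3-\frac{196\,\zeta(3)^2}{\pi^4}\approx3.67.$$
Equality holds exactly for the tilts of the baseline $\sin^2(\pi F/2)$.

**Remark 2.** In the unrestricted setting of Liu (2026), zero heterogeneity is always compatible with the data. Theorem 3 shows that a shared MPHR baseline, even an unknown one, can exclude it, and gives the exact amount that is forced.

## 5 Identifiability of the finite mixtures

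### 5.1 The number of components

For a finite representation the functions $f_j$ are rational. Define its *index* as the degree of a field extension,
$$d=[\mathbb R(t):\mathbb R(f_1,\dots,f_k)].$$
It depends only on the proportions and tilts. Lüroth's theorem states that $\mathbb R(f_1,\dots,f_k)=\mathbb R(Q)$ for some $Q\in\mathbb R(t)$, and then $\deg Q=d$. Theorem 4 shows that this algebraic reduction is optimal even among representations with arbitrary mixing laws.

**Theorem 4.** *Consider a finite representation of sizes $n_1,\dots,n_k$ and index $d$.*

(i) *Its function $R$ in (4) is rational of degree $d$, and the canonical representation is finite of sizes $n_j/d$. In particular, $d$ divides every $n_j$.*

(ii) *Every representation of the same distributions with at least one finitely supported mixing law is finite of sizes $en_j/d$, for some integer $e\ge1$. For each $e$, these form a family with $2e-2$ parameters, up to rescaling.*

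(iii) *The given representation is identifiable if and only if $d=1$, that is, if and only if it is canonical.*

*Proof.* Take any representation in which some $\mu_j$ has finite support. By (7), so does some $K_a$. Hence $R=af_{K_a}$ is rational, of degree $e$ say, and Lemma 1 gives
$$R(t)=bt+\sum_{l=2}^e\frac{c_lt}{t+s_l},\qquad b,c_l>0,\quad 0<s_2<\dots<s_e.$$
Put $s_1=0$, $s_{e+1}=\infty$ and $\tau(\alpha)=-R(-\alpha)$. Then
$$\tau(\alpha)=b\alpha+\sum_{l=2}^e\frac{c_l\alpha}{s_l-\alpha},\qquad \tau'(\alpha)=b+\sum_{l=2}^e\frac{c_ls_l}{(s_l-\alpha)^2}>0. \tag{8}$$
For $a>0$, the equation $\tau=a$ has exactly one root $x_l(a)$ in each interval $(s_l,s_{l+1})$, and this root increases strictly with $a$. Partial fractions in (6) and Vieta's formula give
$$K_a=\sum_{l=1}^ew_l(a)\,\delta_{x_l(a)},\qquad w_l(a)=\frac a{x_l(a)\,\tau'(x_l(a))},\qquad \sum_{l=1}^ex_l(a)=\frac ab+\text{const}. \tag{9}$$
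Different values of $a$ give disjoint supports. So, by (7), each $\mu_i$ has $e$ times as many support points as $\mu_i^*$.

Since $R=f_\nu$ for an arbitrary law $\nu$ with $e$ atoms, there are $2e-1$ parameters, one of which is the scale. Parts (i)–(iii) will therefore follow once we show that $e=d$ for the given representation.

The $g_j$ are rational, so $\mathbb R(f_1,\dots,f_k)\subset\mathbb R(R)$ and $e\le d$.

For the converse, write $f_j=h_j\circ Q$, where $Q$ is a Lüroth generator and $h_j\in\mathbb R(t)$. As $f_1$ is injective on $[0,\infty]$, so is $Q$. After a real Möbius change, $Q$ fixes $0,1,\infty$, and hence maps $(0,\infty)$ increasingly onto itself.

The set $Q(\mathbb H)$ avoids $\mathbb R\cup\{\infty\}$, because $f_1(\mathbb H)$ does. As $Q'(1)>0$, it lies in $\mathbb H$. Symmetry and surjectivity of $Q$ on the sphere give $Q(\mathbb H)=\mathbb H$. Thus $Q$ and all $h_j$ belong to $\mathcal C$, and the $h_j$ form a finite representation with baseline odds $Q\circ O_G$.

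By the first part of the proof, $h_j=g_j\circ R_1$ with $R_1$ rational. Therefore $R=R_1\circ Q$ and $e\ge d$. ∎

In particular, sizes with greatest common divisor one guarantee identifiability. Example 4 shows what can happen otherwise.

**Example 4.** Take $p=(4/5,1/5)$, $\alpha=(1,6)$, $q=(3/7,4/7)$ and $\beta=(2,9)$ in (1). Then $f_1=R/2$ and $f_2=R/6$, where $R(t)=t(t+5)/(t+3)$. The index is $2$. Over the canonical baseline both populations are homogeneous, with tilts $2$ and $6$.

**Remark 3.** The interlacing and multiplication of atoms in (9) parallel results of Hasebe (2010) for additive monotone convolution. Decompositions of rational self-maps of the disc are studied by Ng and Wang (2013).

### 5.2 Identifiability under chain majorization

We now return to the pair (1), with $G\in\mathcal D$, positive proportions, $\mu_1=\sum p_i\delta_{\alpha_i}$ and $\mu_2=\sum q_i\delta_{\beta_i}$. Theorem 5 bounds the index by inspection of the parameters.

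**Theorem 5.** *Suppose $V_n(p,\alpha)$ and $W_n(q,\beta)$ have different distributions. If the nonzero masses of $\mu_1-\mu_2$, read from left to right, change sign $s$ times, then $d\le(s+1)/2$.*

*Proof.* By (7) and (9),
$$(\mu_1-\mu_2)\{x_l(a)\}=w_l(a)\,(\mu_1^*-\mu_2^*)\{a\}.$$
So the sign sequence of $\mu_1-\mu_2$ consists of $d$ consecutive copies of that of $\mu_1^*-\mu_2^*$. The latter measure is nonzero with total mass zero, so each copy contains both signs. Hence $s\ge2d-1$. ∎

**Corollary 1.** *Two mixtures (1) with different distributions are identifiable in each of the following cases.*

(i) *One T-transform turns $(p,\alpha)$ into $(q,\beta)$.*

(ii) *The $\alpha_i$ take two values, and all $\beta_i$ lie in the closed interval between them.*

*Proof.* In (i), the unchanged columns cancel in $\mu_1-\mu_2$. In both cases, this measure is then carried by an interval and can have positive mass only at its endpoints. So $s\le2$. ∎

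Part (ii) covers the multiple-outlier setting of Theorem 7 of Guo and Yan (2024). Part (i) covers their Theorems 1 and 2.

**Example 5.** Their first example has $p=(0.6,0.4)$, $\alpha=(0.3,0.4)$, $q=(0.48,0.52)$ and $\beta=(0.36,0.34)$. The signs are $+,-,-,+$, so $d=1$. Apart from rescalings, every other representation of these two distributions needs at least four components in each population.

For longer chains of T-transforms, the answer depends on the arithmetic of $n$.

**Theorem 6.** *Let $n\ge2$.*

(i) *Suppose $\alpha_1,\dots,\alpha_n$ are distinct, $(p,\alpha)\gg(q,\beta)$, and the two mixtures (1) have different distributions. If $n$ is prime, or if $p_1\alpha_1=\dots=p_n\alpha_n$, then the pair is identifiable.*

(ii) *If $n=dm$ with $d,m\ge2$, there is a pair with distinct $\alpha_i$, $(p,\alpha)\in\mathcal K_n$, $(p,\alpha)\gg(q,\beta)$ and different distributions, whose index is $d$. This pair is not identifiable.*

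*The $\beta_i$ are allowed to repeat in both parts.*

*Proof.* (i) We first exclude $d=n$. In that case both canonical laws would be point masses, by Theorem 4. So $\mu_1=K_a$ and $\mu_2=K_{a'}$, each with $n$ atoms. T-transforms preserve row sums, so $\sum\alpha_i=\sum\beta_i$. Then (9) gives $a=a'$, a contradiction. Since $d$ divides $n$, this settles the prime case.

Now let $p_i\alpha_i$ be constant and suppose $d\ge2$. By (9), each atom $a$ of $\mu_1^*$ satisfies $\tau'(x_1(a))=\tau'(x_d(a))$. By (8), the left side is strictly increasing in $a$ and the right side is strictly decreasing. So $\mu_1^*$ has one atom and $d=n$, which has been excluded.

(ii) *Step 1: the canonical parameters.* We choose numbers $0<a_1<\dots<a_m<s_2<\dots<s_d$ and probabilities $\nu_1>\dots>\nu_m>0$. With $\bar a=m^{-1}\sum a_i$, they must satisfy two conditions for each $s\in\{s_2,\dots,s_d\}$:

(A) The numbers $\nu_ia_i/(s-a_i)^2$ decrease strictly in $i$.

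(B) The vectors $(\nu_1,a_1-s)$ and $(\nu_m,a_m-s)$ are linearly independent, and
$$L(s)=\left(\frac{\bar a}{(s-\bar a)^2}-\sum_i\frac{\nu_ia_i}{(s-a_i)^2},\ \ \frac{ms}{s-\bar a}-\sum_i\frac s{s-a_i}\right)$$
is a combination of them with strictly positive coefficients.

Fix $y_1>\dots>y_m>0$ with arithmetic mean $1$, and put $a_i=s-y_i$. As $s\to\infty$,
$$\frac{L(s)}s\longrightarrow\Big(1-\sum_i\frac{\nu_i}{y_i^2},\ m-\sum_i\frac1{y_i}\Big).$$
For $\nu_i=y_i^2/S$, where $S=\sum y_i^2$, this limit equals
$$\sum_i\frac{(y_i-1)^2}{y_i^2}\,(\nu_i,-y_i).$$
Here $(\nu_i,-y_i)=y_i\,(y_i/S,-1)$. So the vectors with $i=1,m$ are independent, and the others are positive combinations of them. Since $y_1>1>y_m$, the limit lies in the open cone spanned by those two vectors.

This remains true for $\nu_i$ proportional to $y_i^{2+\eta}$ with $\eta>0$ small, and then $\nu_i/y_i^2$ is strictly decreasing. So (A) and (B) hold for one large $s$. Fix the corresponding $a_i$, and take $s_2<\dots<s_d$ close to this $s$.

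*Step 2: the mixtures.* For small $\varepsilon>0$, put $c_l=\varepsilon^l$ and
$$R(t)=t+\sum_{l=2}^d\frac{c_lt}{t+s_l},\qquad \mu_1=\sum_i\nu_iK_{a_i},\qquad \mu_2=K_{\bar a}.$$
Over the baseline with odds $R\circ O_G$, the same distributions have mixing laws $\sum\nu_i\delta_{a_i}$ and $\delta_{\bar a}$. These are different, and they are canonical because one size equals $1$. So $(\mu_1,\mu_2)$ has index $d$.

Let $(p,\alpha)$ have the $n$ columns $P_{li}$, and let $(q,\beta)$ consist of $m$ copies of each column $Q_l$, where
$$P_{li}=\big(\nu_iw_l(a_i),\,x_l(a_i)\big),\qquad Q_l=\big(w_l(\bar a)/m,\,x_l(\bar a)\big).$$
We call the columns with a given $l$ block $l$.

Fix $0<a<s_2$ and let $\varepsilon\to0$. By continuity of the roots of a polynomial, $x_1(a)\to a$ and $x_l(a)\to s_l$ for $l\ge2$. Then (8) and (9) give $w_1(a)\to1$ and
$$\frac{x_l(a)-s_l}{c_l}\to\frac{s_l}{s_l-a},\qquad \frac{w_l(a)}{c_l}\to\frac a{(s_l-a)^2},\qquad l\ge2. \tag{10}$$
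In the lexicographic order of $(l,i)$, the tilts increase strictly. For small $\varepsilon$ the proportions decrease strictly, by $\nu_1>\dots>\nu_m$, (A) and the choice of $c_l$. Hence $(p,\alpha)\in\mathcal K_n$.

*Step 3: the chain.* Put $D_l=mQ_l-\sum_iP_{li}$. By (9), $\sum_lD_l=0$. By (10), $D_l/c_l\to L(s_l)$ for $l\ge2$.

Treat $l=2,\dots,d$ in turn. Let $P$ and $P'$ be the current first and last columns of block $1$, which tend to $(\nu_1,a_1)$ and $(\nu_m,a_m)$. Solve
$$D_l=\theta(P-P_{l1})+\theta'(P'-P_{lm}).$$
The two differences tend to the vectors in (B), so $\theta/c_l$ and $\theta'/c_l$ have finite positive limits. Thus $\theta,\theta'\in(0,1)$ for small $\varepsilon$.

The two corresponding T-transforms give block $l$ the sum $mQ_l$. They move $P$ and $P'$ by $o(1)$, so the procedure can continue. At the end block $1$ has the sum $mQ_1$, because $\sum_lD_l=0$.

It remains to replace the columns of each block by their average. This can be done by T-transforms, by induction on $m$. First make $m-1$ columns equal to their average $u$. Next mix one of them with the last column $v$, so that the last becomes $((m-1)u+v)/m$. Then average the first $m-1$ columns again. Hence $(p,\alpha)\gg(q,\beta)$. ∎

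**Remark 4.** Constancy of $p_i\alpha_i$ is the hypothesis in Section 4 of Guo and Yan (2024). The pairs in part (ii) can be rescaled to meet their restriction that all tilts are at most $1$.

## 6 Concluding remarks

We have described all ways of writing finitely many distributions in $\mathcal D$ as MPHR tilt mixtures over a common baseline. Whenever one exists, the distributions determine a canonical one, up to rescaling. It is the least heterogeneous in the senses of Theorem 3 and has the fewest components. For the finite mixtures covered by Corollary 1 and Theorem 6(i), the baseline, proportions and tilts are thus determined by the two observable distributions, up to rescaling, relabelling and merging equal components.

These results concern exact distributions, and we have not studied estimation from samples. Mixtures over the rate $\lambda$ have a canonical tilt representation, by Example 1 and Theorem 2. Whether their rates can be recovered when the baseline is unknown is a separate question, which we leave open.
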